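\documentclass{article}
\usepackage{amssymb}
\usepackage{amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof.]{\par\noindent{\bf #1}\ }{\hfill$\blacksquare$\par\medskip}
\newcommand{\Var}{\mathit{Var}}
\newcommand{\Clear}{\mathsf{Clear}}
\newcommand{\Scan}{\mathsf{Scan}}
\newcommand{\Visit}{\mathsf{Visit}}
\title{A short proof that regular resolution is FPT for CNFs with almost bounded one-sided treewidth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Let $\varphi$ be an unsatisfiable CNF with $n$ variables and clauses in total,
and suppose that deleting $p$ of its clauses leaves a CNF of one-sided incidence
treewidth at most $k$, where $k\geq 1$. A theorem of Cal\`{\i} and Razgon states
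that $\varphi$ has a regular resolution refutation of size
$(n+p^p)\cdot n\cdot 2^{O(k^2+kp)}$.
We give a short, self-contained proof, which yields the bound
$n^2\cdot 2^{O(k^2+kp)}$.
The proof is an induction on the deleted clauses. Its base case is a depth-first
search, and its step is a divide-and-conquer recursion on the tree of the
decomposition.
\end{abstract}

\section{Introduction}
Unsatisfiable CNFs have regular resolution refutations of FPT size when the
parameter is the \emph{primal} treewidth \cite{AR} or the incidence
\emph{pathwidth} \cite{Imanishi}. Whether resolution is FPT in the
\emph{incidence treewidth} is an open question raised by Szeider \cite{Dagstuhl}.
Cal\`{\i} and Razgon \cite{CR} introduced a parameter that covers both known cases,
the \emph{one-sided treewidth}: the tree of an incidence decomposition is rooted,
and the bags of every clause must form a directed path. Their main theorem also
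allows $p$ arbitrary additional clauses, called \emph{long}. If $\varphi$ is
unsatisfiable and has one-sided treewidth at most $k\geq 1$ once these are deleted,
the theorem gives a regular refutation of size
$(n+p^p)\cdot n\cdot 2^{O(k^2+kp)}$, where $n$ counts the variables and clauses of
$\varphi$.

In this paper we give a simpler proof of that theorem. Under the same assumptions
we obtain size $n^2\cdot 2^{O(k^2+kp)}$, so the term $p^p$ is not needed.

The proof in \cite{CR} treats all the long clauses simultaneously. It follows a
postorder traversal of the tree, records for each long clause the subtree in which
it was first satisfied, and fills the gaps left by the traversal using an auxiliary
proof system, transitional resolution. Most of its length goes into checking that
the recorded data are updated correctly and that the pieces fit together.

We avoid these checks in two ways. First, we describe the refutation by a strategy
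with only two moves: query a variable, or pass to one of two independent parts of
the formula. Every such strategy that terminates gives a regular refutation, whose
size is linear in the number of distinct residual formulas met. The control state
of the strategy is never stored. Second, we treat the long clauses \emph{one at a
time}. The task we induct on is to \emph{clear} a region of the tree, that is, to
get rid of all its variables. To clear a region we read the variables of one long
clause there. As long as the clause is unsatisfied, there is only one possible
history. Once it is satisfied, we clear larger and larger regions around the
satisfying variable, with one long clause fewer to consider. A cleared region
affects the other clauses of the decomposition only through its boundary, so the
location of that variable is forgotten as we go.

Let us now discuss related work and the origin of the ingredients. From \cite{CR}
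we take the use of one-sidedness to separate subtrees, and the discarding of one
of two independent parts. We also take the observations that an unsatisfied long
clause determines the values of its queried variables, and that a subtree in which
it becomes satisfied can be summarized by its boundary. Our positions play the role
of the $\varphi$-based functions of that paper. The two moves are those of DPLL with
component caching \cite{BDP}; see \cite{BIPS} for the proof complexity of caching.
Cutting a tree into balanced pieces with few boundary edges is a standard device,
going back at least to the balancing of tree decompositions in \cite{Bod}.
What we add is the induction on the long clauses, and the direct search that
replaces transitional resolution.

Two later papers are close to ours. Cai and Li \cite{CL} recover the case $p=0$ by a
different method. They also obtain regular refutations of size $n\cdot\ell^{O(k)}$
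for unsatisfiable CNFs of incidence treewidth $k$ and clause width $\ell\geq 2$,
a bound that is not FPT when the long clauses have length linear in $n$.
Cal\`{\i} and Razgon \cite{CR25} construct Decision DNNFs of FPT size for CNFs that
have bounded primal treewidth after the deletion of a bounded number of clauses.
Our proof uses no result of \cite{CR,CR25,CL}.

Section 2 contains the preliminaries. Section 3 shows how to clear a region that no
long clause touches. The main result (Theorem \ref{main}) is proved in Section 4,
and Section 5 concludes.

\section{Preliminaries}

\subsection{CNFs and regular resolution}
Clauses and assignments are sets of literals with no complementary pair, and a CNF
is a set of clauses. We write $\Var(\cdot)$ for the set of variables of any of
these. An assignment \emph{satisfies} a clause if they share a literal, and
\emph{falsifies} it if it contains the negations of all its literals.

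Like \cite{CR}, we use the branching program form of regular resolution
\cite{Kraj}.

\begin{definition}[Regular resolution]
A \emph{regular resolution refutation} of $\varphi$ is a DAG with one source.
Every non-sink has two outgoing edges, labelled $x$ and $\neg x$ for some variable
$x$, and no variable appears twice on a directed path. Every sink is labelled with
a clause of $\varphi$ that is falsified by the labels of each path from the source
to that sink. The \emph{size} is the number of nodes.
\end{definition}

\subsection{One-sided tree decompositions}
The \emph{incidence graph} of a CNF joins each clause to its variables. A
\emph{tree decomposition} of this graph is a tree $T$ with a set $B(t)$ of variables
and clauses, called a \emph{bag}, at each node $t$. Every clause must share a bag
with each of its variables, and the nodes whose bags contain a given variable or
clause must form a non-empty connected set. The \emph{width} is the maximum bag size
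minus one.

\begin{definition}[One-sided treewidth \cite{CR}]
The decomposition is \emph{one-sided} if $T$ is rooted and, for every clause, the
nodes whose bags contain it form a path directed away from the root. The
\emph{one-sided treewidth} is the minimum width of such a decomposition.
\end{definition}

From now on $\varphi$ is an unsatisfiable CNF, $n=|\Var(\varphi)|+|\varphi|$, and
$L=\{C_1,\dots,C_p\}\subseteq\varphi$ is such that $\varphi\setminus L$ has one-sided
treewidth at most $k\geq 1$. The clauses of $L$ are \emph{long} and the others are
\emph{short}. Put $w=k+1$. We start with a routine normalization, which also appears
in \cite{CR}.

\begin{proposition}\label{normal}
$\varphi\setminus L$ has a one-sided decomposition with at most $2n+1$ nodes, at most
two children per node and bags of size at most $w$. We may further assume that
every variable of $\varphi$ lies in some bag.
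\end{proposition}

\begin{proof}
Add a leaf with bag $\{x\}$ for each variable $x$ that lies in no bag. While some
node has a bag contained in that of its parent, contract it into the parent. Every
non-root node is now the highest node containing some variable or clause, so there
are at most $n+1$ nodes.

Next, replace each node $t$ with children $s_1,\dots,s_q$, $q\geq 3$, by a directed
path $t_1,\dots,t_q$, and make $s_i$ a child of $t_i$. Put $B(t_1)=B(t)$ and
$B(t_i)=B(t)\cap(B(s_i)\cup\dots\cup B(s_q))$ for $i\geq 2$. A clause of $B(t)$ lies
in at most one $B(s_i)$, so its nodes still form a directed path. At most one node
has been added per edge.
\end{proof}

Fix such a decomposition. We write $T_t$ for the set consisting of $t$ and its
descendants. For $Q\subseteq V(T)$, let $\Var(Q)$ be the set of variables in the bags
of $Q$, and let $\Var(t)=\Var(\{t\})$. A \emph{boundary edge} of $Q$ is an edge of $T$
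with exactly one end in $Q$.

\subsection{Regions}
A \emph{region} is either a single node of $T$ or a connected set of nodes with at
most two boundary edges. Thus $V(T)$ is a region, and no region has more than three
boundary edges.

\begin{proposition}\label{halve}
Every region $R$ with $|R|\geq 2$ can be partitioned into at most seven regions, each
of size at most $|R|/2$.
\end{proposition}

\begin{proof}
Delete a centroid $c$ of $R$. This leaves at most three components, each of size at
most $|R|/2$. Each has one boundary edge going to $c$, and its other boundary edges
are boundary edges of $R$. So all the components are regions, except possibly one
component $K$ with three boundary edges. Consider the three ends of these edges in
$K$, with multiplicity, and let $c'$ be their median, the node lying on the path
between any two of them. Each of the at most three components of $K\setminus\{c'\}$
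contains at most one of these ends, and is therefore a region. Take $\{c\}$ and
$\{c'\}$ as the remaining parts.
\end{proof}

\subsection{Positions and strategies}
A \emph{position} is a pair $(U,D)$, with $U\subseteq\Var(\varphi)$ and
$D\subseteq\varphi$, such that no assignment to $U$ satisfies all the clauses of $D$.
It is \emph{final} if some clause of $D$ has no variable in $U$. In particular, a
position with $U=\emptyset$ is final. From a non-final position there are two kinds
of moves.

\begin{itemize}
\item {\bf Query} a variable $x\in U$. The \emph{answer} $\ell$ may be either $x$ or
$\neg x$, and the new position is $(U\setminus\{x\},\{C\in D:\ell\notin C\})$.
\item {\bf Split} along a set $X\subseteq U$. This is allowed if no clause of $D$ has
variables in both $X$ and $U\setminus X$. Let $D_1$ be the set of clauses of $D$ with
a variable in $X$. If $(X,D_1)$ is a position, we move to it and say that $X$ is
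\emph{kept}. Otherwise we move to $(U\setminus X,D\setminus D_1)$ and say that $X$ is
\emph{dropped}.
\end{itemize}

The last pair is indeed a position, since otherwise satisfying assignments of the
two sides would combine to satisfy $D$. Every move that changes the position
makes $U$ smaller.

A \emph{strategy} is a procedure, with arbitrary memory, that starts at
$(\Var(\varphi),\varphi)$ and makes moves until it reaches a final position. It must do
so whatever the answers are.

\begin{lemma}\label{strategy}
If the runs of a strategy visit $N$ distinct non-final positions in total, then
$\varphi$ has a regular resolution refutation of size at most $2N+1$.
\end{lemma}

\begin{proof}
Take the visited positions as nodes. For each non-final one, choose any one move by
which some run leaves it for a different position. If this is a query, draw edges to
its two outcomes and label them with the answers. If it is a split, draw an
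unlabelled edge to its outcome. Retain only the nodes reachable from
$(\Var(\varphi),\varphi)$, of which there are at most $2N+1$. The set $U$ shrinks along
every edge and loses each queried variable. Hence the graph is acyclic and no
variable appears twice on a path.

Every path from the source to $(U,D)$ falsifies all those literals of clauses of $D$
whose variables lie outside $U$. This holds at the source. A query preserves it
because it removes the clauses it satisfies. A split preserves it because the
surviving clauses contain none of the variables it removes. Label each final position
$(U,D)$ with a clause of $D$ that has no variable in $U$, and contract the unlabelled
edges.
\end{proof}

It remains to find a strategy that visits few positions. The \emph{shape} of $(U,D)$
is $(U,D\setminus L)$. At most $2^p$ positions have the same shape, so we will count
shapes. Note that the shape after a query is determined by the previous shape and
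the answer. All the counting rests on the following notion.

\begin{definition}[Clearing]
A sequence of moves \emph{clears} $Q\subseteq V(T)$ if it leads from a position with
variable set $U$ to one with variable set exactly $U\setminus\Var(Q)$.
\end{definition}

Clearing $Q$ and then $Q'$ evidently clears $Q\cup Q'$.

\begin{lemma}\label{boundary}
Let $Q\subseteq V(T)$ have at most $b$ boundary edges, and let $\sigma$ be a shape.
The sequences of moves that start at shape $\sigma$, clear $Q$ and end at a non-final
position end at no more than $3^{wb}$ distinct shapes.
\end{lemma}

\begin{proof}
Let $S$ be the set of variables and clauses that occur both in a bag of $Q$ and in a
bag outside $Q$. Each of them occurs at both ends of some boundary edge, so
$|S|\leq wb$. Record, for each clause of $S$, whether it survives, and for each variable
of $S$, its answer or the fact that it was not queried. There are at most $3^{wb}$
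records. We show that the record determines the last shape.

The last variable set $U'$ is determined by $\sigma$ and $Q$. Let $C\notin S$ be a clause
of $\sigma$. If $C$ has no variable in $U'$, it does not survive, because the last position
is not final. If $C$ has a variable in $U'$, no split removes it, so it survives exactly
when no answer satisfies it. In this case $C$ occurs in a bag outside $Q$, and hence
only in such bags. All queried variables belong to $\Var(Q)$, so those that occur in
$C$ belong to $S$, and their answers are recorded.
\end{proof}

\section{Clearing a region with no long clauses}
We build the strategy from procedures. In their descriptions $(U,D)$ is always the
current position, and ties are broken in a fixed order. As soon as a final position
is reached, the whole run stops, and the procedures in progress do not return.

\begin{definition}[Ready positions, cost]
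Let $R$ be a region and $0\leq j\leq p$. A position $(U,D)$ is \emph{$(j,R)$-ready} if no
clause of $D\cap\{C_{j+1},\dots,C_p\}$ has a variable in $U\cap\Var(R)$.

Consider a procedure intended for $(j,R)$-ready positions. Run it from all such
positions of a given shape $\sigma$, with all possible answers, and count the distinct
shapes at which it makes a move, including the moves of the procedures it calls. Its
\emph{cost} is the maximum of this number over $\sigma$.
\end{definition}

Readiness is preserved by moves and by passing to a smaller region.

\begin{lemma}\label{base}
For every region $R$ there is a procedure $\Clear_0(R)$ for $(0,R)$-ready positions that
clears $R$ whenever it returns. Its cost is at most $\gamma|R|$, where
$\gamma=3\cdot 2^w\cdot 3^{w(w+6)}$.
\end{lemma}

Informally, we search $R$ from the top down. Most subtrees become independent of the
rest of the formula once the bags above them in $R$ have been queried, and we split
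them off immediately. By one-sidedness, only $O(w)$ of the other subtrees can be
waiting at any time.

\medskip
\begin{proof}
Let $r$ be the highest node of $R$. Call $s\in R$ \emph{loose} if $s\neq r$,
$T_s\subseteq R$, and $B(s)$ contains no clause of $B(r)$. Call the other nodes of $R$
\emph{tied}. By connectivity, the descendants of a loose node are loose. Let
$\Clear_0(R)$ be $\Visit(r)$, where $\Visit(t)$ does the following.
\begin{enumerate}
\item Query all the variables of $U\cap\Var(t)$.
\item For each loose child $s$ of $t$, split along $U\cap\Var(T_s)$. If this set is
kept, call $\Visit(s)$.
\item For each tied child $s$ of $t$, call $\Visit(s)$.
\end{enumerate}

\emph{The splits are allowed.} At the split for $s$, the bags on the path from $r$ to
$t$ contain no variable of $U$. So the variables of $U\cap\Var(T_s)$ occur only in bags of
$T_s$. Let $C\in D$ contain one of them. By readiness $C$ is short, and hence it occurs
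in a bag of $T_s$. The directed path of $C$ avoids $r$, for otherwise it would contain
both $r$ and $s$. It therefore lies within $T_s$ together with the path from $r$ to $t$.
Thus all the variables of $C$ in $U$ belong to $\Var(T_s)$.

\emph{If $\Visit(t)$ returns, it has cleared $T_t\cap R$.} Use induction from the leaves.
A call $\Visit(s)$ in step 2 starts with $U\subseteq\Var(T_s)$ and $T_s\subseteq R$. It cannot
return, since by induction $U$ would then be empty and the position final. So if
$\Visit(t)$ returns, step 1 has cleared $\{t\}$, step 2 has cleared $T_s$ for each loose
child $s$, and step 3 has cleared $T_s\cap R$ for each tied child $s$.

\emph{The cost.} We claim that the moves of $\Clear_0(R)$ preceding the call $\Visit(t)$
clear a set $Q_t$ that depends only on $R$ and $t$ and has at most $w+6$ boundary edges.
For $t=r$ take $Q_t=\emptyset$.

If $t$ is loose, take $Q_t=V(T)\setminus T_t$, which has one boundary edge. Indeed, no
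variable occurring only in $T_t$ has been removed so far, and the last split has kept
just these variables.

If $t\neq r$ is tied, no call has been made in step 2, since such a call visits only
loose nodes and never returns. Let $P$ consist of $t$ and the tied nodes still waiting
in step 3 of the calls at the ancestors of $t$. Then $P$ depends only on $R$ and $t$,
and the set cleared so far is
\[
Q_t=R\setminus\bigcup_{s\in P}T_s .
\]
The sets $T_s$, $s\in P$, are disjoint. Each $s\in P$ is tied, so $B(s)$ contains a clause
of $B(r)$ or $T_s$ contains a boundary edge of $R$. A directed path meets $P$ at most
once, so at most $w$ nodes are of the first kind. At most three are of the second kind.
A boundary edge of $Q_t$ either is a boundary edge of $R$ or joins a node of $P$ to its
parent. There are at most $3+(w+3)$ such edges, which proves the claim.

Now fix the initial shape. By Lemma \ref{boundary}, $\Visit(t)$ starts at one of at most
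$3^{w(w+6)}$ shapes. From each of them, step 1 is a decision tree with at most $2^w$ leaves,
and step 2 makes at most two splits per leaf, the second only if the first set was
dropped. These moves are made at no more than $3\cdot 2^w$ shapes. Summing over $t\in R$
gives the bound.
\end{proof}

\section{The main result}

\begin{theorem}\label{main}
Let $\varphi$ be an unsatisfiable CNF and let $n=|\Var(\varphi)|+|\varphi|$. Suppose that
deleting $p$ clauses from $\varphi$ leaves a CNF of one-sided treewidth at most $k$, where
$k\geq 1$. Then $\varphi$ has a regular resolution refutation of size
$n^2\cdot 2^{O(k^2+kp)}$.
\end{theorem}

For $1\leq j\leq p$ and every region $R$ we define two procedures for $(j,R)$-ready
positions. The first searches $R$ for a variable that satisfies $C_j$, and reports
\emph{hit} or \emph{miss}. The second clears $R$. For each region with at least two nodes,
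fix a partition $R_1,\dots,R_m$, $m\leq 7$, as in Proposition \ref{halve}.

\begin{definition}[The procedures $\Scan_j$ and $\Clear_j$]\mbox{}
\begin{itemize}
\item $\Scan_j(\{t\})$. Query the variables of $U\cap\Var(t)\cap\Var(C_j)$. If no answer
satisfies $C_j$, report a miss. Otherwise query the rest of $U\cap\Var(t)$ and report a hit.
\item $\Scan_j(R)$ for $|R|\geq 2$. Call $\Scan_j(R_1),\Scan_j(R_2),\dots$ until one of them
reports a hit. If none does, report a miss. If $\Scan_j(R_i)$ does, call $\Clear_{j-1}(R_h)$
for all $h\neq i$ in increasing order, and then report a hit.
\item $\Clear_j(R)$. Call $\Scan_j(R)$. If it reports a miss, call $\Clear_{j-1}(R)$.
\end{itemize}
\end{definition}

\begin{lemma}\label{correct}
Started at a $(j,R)$-ready position, these procedures make every call at a position that
is ready for it. Moreover, the following hold.
\begin{enumerate}
\item If $\Scan_j(R)$ reports a miss, its only moves were to query all the variables of
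$C_j$ in $U\cap\Var(R)$, and no answer satisfied $C_j$. In particular, its last shape is
determined by its first.
\item If $\Scan_j(R)$ reports a hit, it has cleared $R$, and $C_j\notin D$.
\item If $\Clear_j(R)$ returns, it has cleared $R$.
\end{enumerate}
\end{lemma}

\begin{proof}
Use induction on $j$ and, for fixed $j$, on $|R|$. Lemma \ref{base} supplies statement 3
for $j=0$. Statements 1 and 2 are immediate for a single node. For larger $R$, a miss is a
sequence of misses on all the parts, which gives statement 1. After a hit on $R_i$ we have
$C_j\notin D$, so the position is $(j-1,R)$-ready. The hit has cleared $R_i$, the subsequent
calls clear the other parts, and the earlier misses removed only variables of $\Var(R)$.
This gives statement 2. Finally, after a miss on $R$ the clause $C_j$ has no variable in
$U\cap\Var(R)$. The position is again $(j-1,R)$-ready, and statement 3 follows.
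\end{proof}

Let $s_j(R)$ and $c_j(R)$ be the costs of $\Scan_j(R)$ and $\Clear_j(R)$, and put
$M=6\cdot 3^{18w}$.

\begin{lemma}\label{cost}
For all $0\leq j\leq p$ and all regions $R$, we have $c_j(R)\leq\gamma(M+1)^j|R|^2$.
\end{lemma}

\begin{proof}
The case $j=0$ follows from Lemma \ref{base}, so let $j\geq 1$. Clearly
$s_j(\{t\})\leq 2^w$. A miss ends at a single shape, so
\begin{equation}\label{eq:clear}
c_j(R)\leq s_j(R)+c_{j-1}(R).
\end{equation}

Now let $|R|\geq 2$, and fix the shape at which $\Scan_j(R)$ starts. The call $\Scan_j(R_i)$
is preceded only by misses, so it always starts at the same shape $\sigma_i$. Suppose that it
reports a hit, and let $h\neq i$. The moves from the start of $\Scan_j(R_i)$ to the start of
$\Clear_{j-1}(R_h)$ clear
\[
R_i\cup R_1\cup\dots\cup R_{h-1}.
\]
This is a union of at most six regions, so it has at most $18$ boundary edges. Apply Lemma
\ref{boundary} to it and to $\sigma_i$, for each of the at most six values of $i$. It follows
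that $\Clear_{j-1}(R_h)$ starts at one of at most $M$ shapes. Therefore
\begin{equation}\label{eq:scan}
s_j(R)\leq\sum_{h=1}^m\bigl(s_j(R_h)+M\,c_{j-1}(R_h)\bigr).
\end{equation}

Put $a=\gamma(M+1)^{j-1}$, so that $c_{j-1}(R)\leq a|R|^2$ for every region by induction on
$j$. Then $s_j(R)\leq Ma|R|^2$ by induction on $|R|$. For a single node this holds because
$2^w\leq Ma$. Otherwise, (\ref{eq:scan}) and $|R_h|\leq|R|/2$ give
\[
s_j(R)\leq 2Ma\sum_{h=1}^m|R_h|^2\leq 2Ma\cdot\frac{|R|}{2}\sum_{h=1}^m|R_h|=Ma|R|^2 .
\]
By (\ref{eq:clear}), $c_j(R)\leq(M+1)a|R|^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}.]
Run $\Clear_p(V(T))$ from $(\Var(\varphi),\varphi)$, which is vacuously $(p,V(T))$-ready.
Clearing $V(T)$ would make $U$ empty, so every run reaches a final position, and we have a
strategy. By Lemma \ref{cost} and Proposition \ref{normal}, the number of non-final positions
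it visits is at most
\[
2^p\cdot\gamma(M+1)^p(2n+1)^2=n^2\cdot 2^{O(k^2+kp)},
\]
because $\gamma=2^{O(k^2)}$ and $M=2^{O(k)}$. Apply Lemma \ref{strategy}.
\end{proof}

\begin{remark}
The exponent $2$ was chosen for convenience. Put $\lambda=1+\log_2|R|$, a quantity that drops
by at least one on passing to a part of $R$. Since
$(\lambda-1)^j+(\lambda-1)^{j-1}\leq\lambda^j$, the same induction gives
$s_j(R)\leq Ma|R|\lambda^j$ and $c_j(R)\leq\gamma(M+1)^j|R|\lambda^j$. So for $n\geq 2$ the
refutation also has size $n\cdot(\log_2 n)^p\cdot 2^{O(k^2+kp)}$.
\end{remark}

\section{Conclusion}
We have reproved the theorem of Cal\`{\i} and Razgon, without the term $p^p$, by an induction in
which each long clause costs a factor of $2^{O(k)}$. Apart from the normalization of the tree,
one-sidedness is used only in Lemma \ref{base}. The induction of Section 4 needs nothing more
than a way to clear regions free of long clauses at quadratic cost.

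The argument does not settle the case of general incidence treewidth. There a clause may continue
into both children of a node, so querying the bags above a subtree need not make the subtree
independent, and the splits in Lemma \ref{base} are no longer available.

\end{document}
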